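\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\begin{document}
\pagestyle{headings}
\title{Selecting and Averaging Kernels\\ in Lifelong Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study lifelong learning of a kernel for large margin classification when the tasks share their input distribution, or have comparable ones. We ask what a learner loses by selecting one kernel from the given family instead of averaging several. For $n$ tasks and a family of pseudodimension $d\le n$, the known bound on the cost of transfer to new tasks is of order $\sqrt{d/n}$. We show that at margin $\gamma$ the optimal rate for selection is $\sqrt{\min\{d,\sqrt d/\gamma^2\}/n}$, up to logarithmic and $d^{o(1)}$ factors. The lower bound is built from locally decodable codes. In contrast, averaging the kernels learned on random subsets of the tasks has rate $1/(\gamma\sqrt n)$ for every family. In the worst case, selection therefore needs essentially the square of the number of tasks that averaging needs, even without label noise.
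\end{abstract}

\section{Introduction}

A learner that has solved many related problems should find the next one easier. Lifelong learning makes this expectation precise: from a sample of tasks the learner extracts a representation, which is then judged on tasks it has not seen. Two kinds of data are consumed, tasks and examples per task, and the first kind is often the scarcer one. One can label more images, but it is harder to come up with more questions to ask about them.

Pentina and Ben-David~\cite{PB} analyzed the case where the representation is a kernel from a family of pseudodimension $d$. Their bound has two parts. The first is a multi-task term, which vanishes as the samples of the $n$ observed tasks grow. The second, of order $\sqrt{d/n}$ up to logarithms, pays for passing from the observed tasks to new ones. We call it the \emph{transfer term}. Their learner selects one member of the family. However, an average of bounded kernels is a kernel with the same bound, and the usual margin guarantees for learning a new task apply to it unchanged. So it is natural to ask: \emph{how many tasks does it cost to select a kernel rather than average?}

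We answer this question when the tasks have a common input distribution, and more generally when their input densities have second moment at most $\rho$ with respect to a common distribution. For the hinge loss with margin $\gamma$, the optimal transfer term for selection is
\begin{equation}\label{eq:rate}
r_{\rm sel}=\min\left\{1,\ \sqrt{\frac dn},\ \frac{(\rho d)^{1/4}}{\gamma\sqrt n},\ \frac1\gamma\Big(\frac\rho n\Big)^{1/4}\right\},
\end{equation}
up to logarithms and an arbitrarily small power of $\min\{d,n\}/\rho$. Empirical risk minimization attains it. Thus a large pseudodimension matters less than the known bound suggests, but it does matter, through its fourth root. For the average of the kernels learned on random subsets of the tasks, the transfer term is at most
\[
\frac1\gamma\sqrt{\frac{2\pi\rho}{n+1}},
\]
whatever the family and the underlying multi-task algorithm. Up to the constant, no bound that is free of the family can be smaller.

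For rich families and a common input distribution, accuracy $\epsilon$ thus takes about $(\gamma\epsilon)^{-4}$ tasks by selection and $(\gamma\epsilon)^{-2}$ tasks by averaging. The main step is the lower bound for selection. We construct nearly $\gamma^{-4}$ noiseless tasks on one input distribution such that a kernel can separate any chosen subset of them with margin $\gamma$ and fail on all the others.

\subsection{Related previous work}

\noindent\textbf{Multi-task and Lifelong Learning.}
The model of a task environment is due to Baxter~\cite{Baxter}. The pseudodimension of a kernel family was introduced in~\cite{SB} and brought to this model in~\cite{PB}. Maurer~\cite{Maurer09} proved dimension-free transfer bounds for linear feature maps. The general bound of Maurer, Pontil and Romera-Paredes~\cite{MPR} has a transfer term proportional to the Gaussian complexity of the class of feature maps. They explain its order by tasks supported on single points, which our assumption on the inputs rules out on large domains. Du et al.~\cite{Du} treat nonlinear representations under a common input distribution. They and Tripuraneni et al.~\cite{TJJ} avoid the transfer term by assuming a well-specified model and diverse training tasks. We assume neither. Aliakbarpour et al.~\cite{Ali} give different upper bounds for proper and improper learners of linear representations. Alon et al.~\cite{Alon} determine the rate of empirical risk minimization for finite realizable families, with constants depending on the family. These works do not separate selection from averaging of kernels.

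\smallskip\noindent\textbf{Averaging.}
That selection can be slower than aggregation is classical for the squared loss~\cite{LBW,JRT}. That gap comes from the curvature of the loss and disappears in the realizable case, whereas ours persists. Our averaging rule is a subsampling form of Breiman's bagging~\cite{Breiman}, applied to tasks. Soloff, Barber and Willett~\cite{SBW} showed that bagging stabilizes any bounded algorithm, and Maurer~\cite{Maurer05} used stability with respect to the removal of a task. We combine these ideas with the dual of the SVM problem.

\smallskip\noindent\textbf{Sketches and Codes.}
Our upper bound for selection represents a kernel by its restriction to a small sample, as in property testing~\cite{GGR}. It then applies a random projection~\cite{AV} and chains information bounds as in~\cite{AAV}. The lower bound uses the local decoding of Reed--Muller codes along lines~\cite{BF,KT} and the linear inequalities for parity checks familiar from~\cite{FWK}. Bri\"et, Naor and Regev~\cite{BNR} earlier used locally decodable codes to disprove inequalities for random signed sums, in the geometry of tensor products.

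\smallskip
Section~\ref{sec:prel} contains the setup, two ways of describing a kernel briefly, and the construction from codes. Section~\ref{sec:sel} treats selection and Section~\ref{sec:avg} treats averaging. Section~\ref{sec:conc} states what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Formal Setup}

A task is a distribution $P$ on $X\times\{-1,1\}$, with input marginal $P_X$. An environment is a distribution $Q$ over tasks. The learner receives samples $\bz_1,\dots,\bz_n$, each of $m$ i.i.d.\ examples, from tasks $P_1,\dots,P_n$ drawn independently from $Q$.

\begin{definition}
Let $\rho\ge1$ be an integer. An environment is \emph{$\rho$-overlapping} if there is a distribution $\mu$ on $X$ such that the marginal of every task has a density $p=dP_X/d\mu$ with $\int p^2d\mu\le\rho$.
\end{definition}

The case $\rho=1$ is that of a common input distribution. Our learners know neither $\mu$ nor $\rho$.

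A kernel is a function $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into a separable Hilbert space. Unless stated otherwise, $K(x,x)\le1$ for all $x$. A general bound $B$ is handled by replacing $\gamma$ with $\gamma/\sqrt B$. Put $\cF_K=\{x\mapsto\langle w,\phi(x)\rangle:\|w\|\le1\}$. The pseudodimension of a family $\cK$ is the VC dimension of the sets $\{(x,x',t):K(x,x')>t\}$, $K\in\cK$. We write $d\ge1$ for an upper bound on it.

Fix a margin $\gamma\in(0,1]$ and let $\ell(u)=(1-u/\gamma)_+$ be the hinge loss. The risk of a kernel on a task and on the environment are
\[
L_P(K)=\inf_{h\in\cF_K}\E_{(x,y)\sim P}\,\ell(yh(x))\in[0,1],\qquad L(K)=\E_{P\sim Q}L_P(K).
\]
Replacing $\ell(u)$ by the indicator of $u\le0$ defines the errors $er_P(K)$ and $er(K)$, and the indicator of $u<\gamma$ defines $er^\gamma_P(K)$. Note that $er(K)\le L(K)$.

A learner is \emph{selecting} if its output belongs to $\cK$. An example is empirical risk minimization (ERM), which minimizes $\sum_iL_{\widehat P_i}(K)$ over $\cK$, where $\widehat P_i$ is the empirical distribution of $\bz_i$. As usual, we assume that minimizers exist and that they and all suprema are measurable. The letter $C$ denotes absolute constants, and $\sigma$ denotes a vector of independent uniform signs.

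The sample size $m$ enters our results only through the following hinge loss version of the multi-task bound in~\cite{PB}. Its proof is standard and is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:mt}
In any environment, the output $\widehat K$ of ERM on $k$ tasks satisfies
\[
\E\,\frac1k\sum_{i=1}^kL_{P_i}(\widehat K)\le\inf_{K\in\cK}L(K)+\epsilon_{k,m},\qquad
\epsilon_{k,m}=\frac2\gamma\sqrt{\frac3m+\frac{4d\ln(4km^3)}{km}}.
\]
\end{lemma}

All our lower bounds hold for randomized learners that are given the distributions $P_1,\dots,P_n$ themselves. Hence they hold for every $m$.

\subsection{Covers and sketches of kernels}

We use three known inequalities.
\begin{itemize}
\item[(F1)] \emph{Contraction} \cite[Theorem 4.12 and its proof]{LT}. Let $A\subset\mathbb R^M$ be bounded and let $\psi_j$ be $1$-Lipschitz with $\psi_j(0)=0$. Then $\E\sup_{a\in A}\sum_j\sigma_j\psi_j(a_j)\le\E\sup_{a\in A}\langle\sigma,a\rangle$, and $\E\sup_{a\in A}(\sum_j\sigma_j\psi_j(a_j))^2\le4\,\E\sup_{a\in A}\langle\sigma,a\rangle^2$.
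\item[(F2)] \emph{Covering} \cite{Haussler}. A class of $[0,1]$-valued functions of pseudodimension at most $d$ has an $\epsilon$-cover of size at most $e(d+1)(2e/\epsilon)^d$ in the $L_1$ norm of any distribution, for $0<\epsilon\le1$.
\item[(F3)] \emph{Random projection} \cite{LMPV}. Let $\Gamma$ be a $k\times M$ matrix and $\zeta$ a vector in $\mathbb R^M$, both with independent standard normal entries. For bounded $A\subset\mathbb R^M$, the variable $\sup_{a\in A}\big|\|\Gamma a\|-\sqrt k\|a\|\big|$ has mean at most $C\,\E\sup_{a\in A}|\langle\zeta,a\rangle|$. The same bound holds for its root mean square, by the Gaussian Poincar\'e inequality, since the variable is $\sup_{a\in A}\|a\|$-Lipschitz in $\Gamma$.
\end{itemize}

For a finite measure $\nu$, let $D_\nu(K,K')$ be the Hausdorff distance between $\cF_K$ and $\cF_{K'}$ in $L_1(\nu)$. For $\nu=P_X$ this is the distance $D_P$ of~\cite{PB}, and
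\begin{equation}\label{eq:lip}
|L_P(K)-L_P(K')|\le D_{P_X}(K,K')/\gamma .
\end{equation}
Define
\[
\|g\|_{K,\nu}=\sup_{h\in\cF_K}\int gh\,d\nu=\Big(\iint g(x)g(x')K(x,x')\,d\nu\,d\nu\Big)^{1/2}.
\]

\begin{lemma}\label{lem:dist}
For bounded kernels $K,K'$, not necessarily bounded by $1$,
\[
D_\nu(K,K')\le\sup_{|g|\le1}\big|\|g\|_{K,\nu}-\|g\|_{K',\nu}\big|\le\Big(\iint|K-K'|\,d\nu\,d\nu\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For $h\in\cF_K$, the minimax theorem for weakly compact convex sets gives
\[
\min_{h'\in\cF_{K'}}\int|h-h'|\,d\nu=\max_{|g|\le1}\Big(\int gh\,d\nu-\|g\|_{K',\nu}\Big).
\]
Together with the symmetric statement, this proves the first inequality. The second follows from $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$.\qed
\end{proof}

A cover describes a kernel at a cost that depends on the family. We now give a randomized description whose cost does not. For an integer $k\ge1$ put $M=\rho k$. Draw $\bx=(x_1,\dots,x_M)$ from $\mu^M$, and let $K_\bx$ be the Gram matrix of $K$ on $\bx$. Then draw a $k\times M$ matrix $\Phi$ with independent $N(0,K_\bx+I)$ rows. We call $(\bx,\Phi)$ the \emph{$k$-sketch} of $K$.

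\begin{lemma}\label{lem:sketch}
The Kullback--Leibler divergence of the $k$-sketch of any kernel from the $k$-sketch of the zero kernel is at most $\rho k^2/2$. Moreover, for every task $P$ of a $\rho$-overlapping environment there is a function $\Lambda_P$ of the sketch such that, for every kernel $K$,
\[
\E\big(\Lambda_P(\bx,\Phi)-L_P(K)\big)^2\le C/(\gamma^2k).
\]
\end{lemma}
\begin{proof}
Given $\bx$, each of the $k$ rows contributes $\frac12(\operatorname{tr}K_\bx-\ln\det(I+K_\bx))\le M/2$ to the divergence. This proves the first claim.

Let $p$ be the density of $P_X$ and put $c_j=p(x_j)/M$. Then $\E\|c\|_2^2\le\rho/M=1/k$ and $\E\|c\|_1^2\le2$. The function $\psi(x,u)=\E_P[\ell(yu)\mid x]-1$ is $1/\gamma$-Lipschitz in $u$ and vanishes at $u=0$. Regard a positive semidefinite $M\times M$ matrix $A$ as a kernel on $\{1,\dots,M\}$, and set
\[
\lambda(A)=1+\inf_{u\in\cF_A}\sum_jc_j\psi(x_j,u_j),\qquad \Lambda_P(\bx,\Phi)=\lambda(\Phi^\top\Phi/k).
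\]
Lemma~\ref{lem:dist}, for the measure with weights $c_j$, gives
\begin{equation}\label{eq:lambda}
|\lambda(A)-\lambda(A')|\le\frac1\gamma\sup_{g:\,|g_j|\le c_j}\Big|\sqrt{g^\top Ag}-\sqrt{g^\top A'g}\Big|.
\end{equation}

We pass from $L_P(K)$ to $\Lambda_P$ in three steps. First, $|L_P(K)-\lambda(K_\bx)|$ is at most the largest deviation of $\sum_jc_j\psi(x_j,h(x_j))$ from its mean over $h\in\cF_K$. By symmetrization and (F1), the second moment of this deviation is at most
\[
\frac{16}{\gamma^2}\,\E\Big\|\sum_j\sigma_jc_j\phi(x_j)\Big\|^2\le\frac{16}{\gamma^2k}.
\]
Second, for $A=K_\bx+I$, inequality~\eqref{eq:lambda} gives $|\lambda(K_\bx)-\lambda(A)|\le\|c\|_2/\gamma$.

Third, write $\Phi=\Gamma A^{1/2}$ and apply (F3) to $\{A^{1/2}g:|g_j|\le c_j\}$. Since $A_{jj}\le2$,
\[
\E_\zeta\sup_g|\langle\zeta,A^{1/2}g\rangle|=\sum_jc_j\,\E_\zeta|(A^{1/2}\zeta)_j|\le\sqrt2\,\|c\|_1 .
\]
By~\eqref{eq:lambda}, the second moment of $\lambda(A)-\Lambda_P$ given $\bx$ is at most $C\|c\|_1^2/(\gamma^2k)$. Adding the three errors proves the second claim.\qed
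\end{proof}

\subsection{Families of kernels built from codes}

For $\rho=1$, Lemma~\ref{lem:sketch} says that about $\gamma^{-4}$ bits describe how a kernel performs on tasks. The next lemma shows that almost this many bits can be stored in a kernel and read by tasks.

The idea is as follows. The feature map contains $N\approx\gamma^{-2}$ codewords of length $N$. The labels of a task force a linear predictor to pick one codeword and to decode one of its bits. A predictor is free to misclassify a small fraction of the points, so the bit is decoded in $N$ ways, each of which involves only a few points.

\begin{lemma}\label{lem:code}
Let $s\ge2$ be an integer and $q\ge4s$ a power of two. Put $N=q^s$ and $\theta=1/(10q^2)$, and let $T$ be a set with $1\le|T|\le\frac12N^2(2s)^{-s}$. There exist a distribution $\mu$ on a finite set $X$, labelings $y_{t,\beta}:X\to\{-1,1\}$ for $t\in T$ and $\beta=\pm1$, and maps $f_b$ for $b\in\{-1,1\}^T$ from $X$ to a Euclidean space, with $\|f_b(x)\|\le4$, such that the following holds. Here $\omega_0$ is a distinguished coordinate of $\omega$.
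\begin{itemize}
\item[(a)] If $b_t=\beta$, then some $\omega$ with $\omega_0=1$ and $\|\omega\|\le q\sqrt N$ satisfies
\[
\theta\le y_{t,\beta}(x)\langle\omega,f_b(x)\rangle\le7\quad\text{for all }x\in X.
\]
\item[(b)] If $b_t\ne\beta$, then every $\omega$ satisfies
\[
\mu\big\{x:\ y_{t,\beta}(x)\langle\omega,f_b(x)\rangle\le-\theta(\omega_0)_+\big\}\ge1/(4q^3).
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the code.}
Let $F$ be the field with $q$ elements, and let $V=F^s$ have standard basis $e_1,\dots,e_s$. Fix a nontrivial additive character $\chi:F\to\{-1,1\}$ and a set $H\subset F$ of size $\lceil q/(2s)\rceil\ge2$. A \emph{codeword} is a function $c=\chi\circ p$ on $V$, where $p$ is a polynomial of degree less than $|H|$ in each variable. The total degree of $p$ is less than $q/2$. Since $\sum_{\lambda\in F}\lambda^k=0$ for $0\le k\le q-2$, we have $\sum_{\lambda\in F}p(j+\lambda v)=0$. Therefore
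\begin{equation}\label{eq:decode}
c(j)=\prod_{\lambda\in F\setminus\{0\}}c(j+\lambda v)\qquad\text{for all }j,v\in V.
\end{equation}

Let $p$ be uniformly random. By interpolation, the signs $c(j)$, $j\in H^s$, are independent and uniform. For $v\ne v'$, the linear functional $p\mapsto p(v)+p(v')$ is nonzero on some coordinate polynomial. So $\E\,c(v)c(v')=0$, that is, $\E\,cc^\top=I$.

Take $N$ independent random codewords $c_1,\dots,c_N$ as the columns of a matrix $W$. The matrix Chernoff bound~\cite[Theorem 1.1]{Tropp} implies the following: if independent positive semidefinite $N\times N$ matrices have norm at most $N$ and their expectations sum to $NI$, then for $u\ge1$ their sum has norm at least $uN$ with probability at most $N(e/u)^u$. Apply this to the matrices $c_ic_i^\top$ with $u=q^2$. As $q^s(e/q^2)^{q^2}<1/2$, with probability greater than $1/2$
\begin{equation}\label{eq:norm}
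\|W\|\le q\sqrt N.
\end{equation}
Hence matrices satisfying~\eqref{eq:norm} realize more than half of all sign patterns $(c_i(j))$ on $[N]\times H^s$. By Sauer's lemma these patterns shatter a set of at least $\frac12N|H|^s\ge|T|$ pairs $(i,j)$. Identify $T$ with a subset of it. For each $b\in\{-1,1\}^T$, fix a matrix $W$ of codewords that satisfies~\eqref{eq:norm} and has $c_i(j)=b_{(i,j)}$ for all $(i,j)\in T$.

\smallskip\noindent\emph{Step 2: points, features and labels.}
Enumerate $F\setminus\{0\}$ as $\lambda_1,\dots,\lambda_{q-1}$. The coordinates of a weight vector $\omega$ are named
\[
\omega_0,\qquad \sqrt N a_1,\dots,\sqrt Na_N,\qquad u_l(v),\qquad\tau_{l,\lambda},\qquad \pi_k(v),
\]
where $l\in[s]$, $k\in[q-1]$, $v\in V$ and $\lambda\in F$. We also use the abbreviations
\[
u_0(v)=(Wa)(v)=\sum_{i=1}^Na_ic_i(v),\qquad \pi_0(v)=\omega_0 .
\]
We specify $f_b(x)$ by the linear form $\langle\omega,f_b(x)\rangle$. The table lists the points, their forms and their labels $y_{t,\beta}$ for $t=(i,j)$. In it, $r$ ranges over $\{-1,1\}^N$ and $\varepsilon,\varepsilon'$ range over $\{-1,1\}$.
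\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{type}&\text{form}&\text{label}\\\hline
\text{input}&\langle a,r\rangle-(1-\theta)\omega_0&r_i\\
\text{input}&(1+\theta)\omega_0-\langle a,r\rangle&1\\
\text{shift}&\theta\omega_0+\varepsilon\big(u_l(v)-u_{l-1}(v+\lambda e_l)\big)+\varepsilon'\tau_{l,\lambda}&1\text{ if }\lambda=j_l,\text{ else }\varepsilon'\\
\text{product}&(1+\theta)\omega_0-\varepsilon\pi_{k-1}(v)-\varepsilon'u_s(\lambda_kv)+\varepsilon\varepsilon'\pi_k(v)&1\\
\text{output}&\pi_{q-1}(v)&\beta
\end{array}
\]
There is one point for each row and each value of the parameters in that row. A \emph{block} is obtained by fixing the row and all its parameters except $r$ or $v$. There are $2+4sq+4(q-1)+1\le2q^2$ blocks. The distribution $\mu$ picks a uniform block and then a uniform point in it.

The set $X$, the distribution $\mu$ and the labels do not depend on $b$. The features depend on $b$ only through $u_0$. The forms $\langle a,r\rangle$ and $u_0(v)$ have norm one in the coordinates $\sqrt Na_i$, so $\|f_b(x)\|\le4$ by inspection.

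\smallskip\noindent\emph{Step 3: proof of (a).}
Let $\omega_0=1$ and let $a$ be the $i$-th standard basis vector $a^*$ of $\mathbb R^N$. Set $\tau_{l,\lambda}=0$ if $\lambda=j_l$ and $\tau_{l,\lambda}=4$ otherwise. Set
\[
u_l(v)=c_i(v+j_1e_1+\dots+j_le_l),\qquad \pi_k(v)=\pi_k^*(v):=\prod_{k'=1}^kc_i(j+\lambda_{k'}v).
\]
We compute label times form at each point.
\begin{itemize}
\item At an input point it is $\theta$ or $2\pm\theta$.
\item At a shift point it is $\theta$ if $\lambda=j_l$, and lies in $[2-\theta,6+\theta]$ otherwise.
\item At a product point it is $\theta+(1-\varepsilon\pi_{k-1}(v))(1-\varepsilon'u_s(\lambda_kv))\in\{\theta,4+\theta\}$.
\item At an output point it is $\beta c_i(j)=1$, by~\eqref{eq:decode}.
\end{itemize}
Finally, $\|\omega\|^2\le1+(s+q)N+16sq\le q^2N$.

\smallskip\noindent\emph{Step 4: proof of (b).}
Now $\beta=-c_i(j)$. Call a point \emph{violated} if label times form is at most $-\theta(\omega_0)_+$. Suppose that the violated points have measure less than $1/(4q^3)$. Then the fractions of violated points in the blocks sum to less than $1/(2q)$.

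In particular, among the $r$ with $r_i=1$, a fraction less than $1/q\le1/8$ has a violated input point. For $r_i=1$ both input labels are $1$ and the two forms sum to $2\theta\omega_0$. If $\omega_0\le0$, one of the two points is therefore always violated. So $\omega_0>0$, and we rescale to $\omega_0=1$.

If $r_i=1$ and neither input point is violated, then $|\langle a-a^*,r\rangle|<2\theta$. By the symmetry $r\mapsto-r$, this inequality fails for less than $1/8$ of all $r$. On the other hand, $\E\langle a-a^*,r\rangle^4\le3\|a-a^*\|^4$ for uniform $r$. So by the Paley--Zygmund inequality, $|\langle a-a^*,r\rangle|\ge\|a-a^*\|/2$ with probability at least $3/16$. It follows that $\|a-a^*\|<4\theta$. By~\eqref{eq:norm}, for uniform $v\in V$,
\[
\E_v|u_0(v)-c_i(v)|\le\|W(a-a^*)\|/\sqrt N\le4q\theta .
\]
Define
\[
Z(v)=\sum_{k=1}^{q-1}\big|u_0(j+\lambda_kv)-c_i(j+\lambda_kv)\big|.
\]
Each $j+\lambda_kv$ is uniform, so $\E Z\le4q^2\theta=2/5$. Hence $Z(v)\le4/5$ with probability at least $1/2$.

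Associate with $v$ the output point and all product points at position $v$. Associate with it also, for every $k$ and $l$, the four shift points with parameters $l$ and $\lambda=j_l$ at position $\lambda_kv+\sum_{l'>l}j_{l'}e_{l'}$. Each block is used at most $q$ times, each time at a uniformly distributed position. So the probability that an associated point is violated is less than $1/2$. Fix a $v$ with $Z(v)\le4/5$ and no violated associated point.

The four shift points at a position $v'$ give $|u_l(v')-u_{l-1}(v'+j_le_l)|<2\theta$. Summing over $l$, we get
\begin{equation}\label{eq:shift}
|u_s(\lambda_kv)-u_0(j+\lambda_kv)|<2s\theta\qquad\text{for all }k.
\end{equation}
The product point with $\varepsilon=\pi^*_{k-1}(v)$ and $\varepsilon'=c_i(j+\lambda_kv)$ gives
\[
1-\pi_k^*(v)\pi_k(v)<1-\pi^*_{k-1}(v)\pi_{k-1}(v)+|u_s(\lambda_kv)-c_i(j+\lambda_kv)|+2\theta .
\]
Sum this over $k$, and use $\pi_0^*=\pi_0=1$, \eqref{eq:decode} and~\eqref{eq:shift}:
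\[
1-c_i(j)\pi_{q-1}(v)<Z(v)+2(q-1)(s+1)\theta .
\]
The output point is not violated, so the left side exceeds $1-\theta$. Thus $Z(v)>1-2q^2\theta=4/5$, a contradiction.\qed
\end{proof}

To obtain $\rho$-overlapping environments we will take \emph{$\rho$ copies} of a construction with a common input distribution. The input space is then a disjoint union of $\rho$ copies of the original one, and each task lives on one copy. Task indices $t$ range over $[\rho]\times T$. A kernel is indexed by $b\in\{-1,1\}^{[\rho]\times T}$ and uses on each copy the feature map given by the corresponding part of $b$. With respect to the uniform mixture of the $\rho$ input distributions, every task has $\int p^2d\mu=\rho$.

\section{Lifelong Kernel Selection}\label{sec:sel}

We begin with a uniform bound on the transfer term.

\begin{theorem}\label{thm:upper}
For every $\rho$-overlapping environment and every kernel family $\cK$ of pseudodimension at most $d$,
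\begin{multline*}
\E\sup_{K\in\cK}\Big(L(K)-\frac1n\sum_{i=1}^nL_{P_i}(K)\Big)\\
\le C\min\left\{\sqrt{\frac{d\ln(2/\gamma)}n},\ \frac{(\rho d\ln3d)^{1/4}}{\gamma\sqrt n},\ \frac1\gamma\Big(\frac\rho n\Big)^{1/4}\right\}.
\end{multline*}
The last of the three bounds also holds when $d=\infty$. For ERM, $\E L(\widehat K)-\inf_{K\in\cK}L(K)$ is at most the right side plus $\epsilon_{n,m}$.
\end{theorem}
\begin{proof}
Fix the tasks and write $\mathbf L(K)=(L_{P_i}(K))_{i\le n}$. By symmetrization it suffices to bound $\frac1n\E\langle\sigma,\mathbf L(K_\sigma)\rangle$ for an arbitrary map $\sigma\mapsto K_\sigma\in\cK$.

For each $j\ge0$, a kernel $K\in\cK$ has a random description $S_j$ with two properties. It determines a vector $\Lambda^j\in\mathbb R^n$ with
\begin{equation}\label{eq:acc}
\E\|\Lambda^j-\mathbf L(K)\|^2\le Cn/(\gamma^22^j),
\end{equation}
and its divergence from a reference law that does not depend on $K$ is at most
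\[
I_j=\min\{\rho4^j,\ Cd(j+1)\}.
\]
Indeed, by Lemma~\ref{lem:sketch} the $2^j$-sketch achieves the first value. For the second, use (F2) to take a $2^{-j}$-cover of $\cK$ in the $L_1$ norm of $\frac1n\sum_i(P_i)_X\times(P_i)_X$. Let $S_j$ be the element closest to $K$, let $\Lambda^j=\mathbf L(S_j)$, and let the reference law be uniform on the cover. Then~\eqref{eq:acc} follows from~\eqref{eq:lip} and Lemma~\ref{lem:dist}.

Let $j_1=\lfloor\log_2\gamma^{-2}\rfloor$ and $J\ge j_1$. Given $\sigma$, draw independent descriptions $S_{j_1},\dots,S_J$ of $K_\sigma$. Put $\Delta^{j_1}=\Lambda^{j_1}$, and $\Delta^j=\Lambda^j-\Lambda^{j-1}$ for $j>j_1$. By~\eqref{eq:acc} and $\|\mathbf L(K)\|^2\le n$, we have $\E\|\Delta^j\|^2\le Cn/(\gamma^22^j)$.

Consider the joint law of $\sigma$ and the one or two descriptions that determine $\Delta^j$. Its divergence from the product of the uniform law and the reference laws is at most $2I_j$. Under that product law $\sigma$ is independent of $\Delta^j$, so $\exp(u\langle\sigma,\Delta^j\rangle-u^2\|\Delta^j\|^2/2)$ has mean at most one for every $u>0$. The Donsker--Varadhan inequality now gives, under the true law,
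\[
u\,\E\langle\sigma,\Delta^j\rangle\le2I_j+\frac{u^2}2\,\E\|\Delta^j\|^2 .
\]
Optimize over $u$, sum over $j$, and bound the remainder $\mathbf L(K_\sigma)-\Lambda^J$ by~\eqref{eq:acc} and the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{eq:chain}
\frac1n\,\E\langle\sigma,\mathbf L(K_\sigma)\rangle\le\frac C{\gamma\sqrt n}\sum_{j=j_1}^J\sqrt{I_j2^{-j}}+\frac C\gamma\,2^{-J/2}.
\end{equation}

For the first bound, let $J\to\infty$ and use $I_j\le Cd(j+1)$.

For the second, let $J\to\infty$ and let $j_0$ be the least nonnegative integer with $\rho4^{j_0}\ge d\ln3d$. Then $j_0+1\le C\ln 3d$. Use $I_j\le\rho4^j$ for $j<j_0$ and $I_j\le Cd(j+1)$ for $j\ge j_0$. Each of the two parts of the sum is at most $C(\rho d\ln3d)^{1/4}$.

The third bound is trivial if $n<\rho\gamma^{-4}$. Otherwise take $J=\lfloor\frac12\log_2(n/\rho)\rfloor\ge j_1$ and use $I_j\le\rho4^j$.

The statement about ERM follows by adding Lemma~\ref{lem:mt}.\qed
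\end{proof}

The next theorem shows that no selecting learner does substantially better, in any of the regimes of~\eqref{eq:rate}.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $c_\eta>0$ with the following property. Let $\gamma\le1/4$ and $\bar d=\min\{d,n\}\ge\rho$. There is a finite family $\cK$ of pseudodimension at most $d$, depending only on $\eta,\gamma,\rho$ and $\bar d$, such that every selecting learner that observes $n$ tasks has, in some $\rho$-overlapping environment,
\[
\E L(\widehat K)-\min_{K\in\cK}L(K)\ge c_\eta\,(\rho/\bar d)^{\eta}\;r_{\rm sel}.
\]
\end{theorem}
\begin{proof}
Fix an integer $s\ge\max\{2,6/\eta\}$. Let $q\ge4s$ be the least power of two with $q^{2s}\ge2(2s)^s\bar d/\rho$. With constants depending only on $s$,
\begin{equation}\label{eq:q}
q\le C_s(\bar d/\rho)^{1/(2s)},\qquad \sqrt N\le C_s(\bar d/\rho)^{1/4}.
\end{equation}
Apply Lemma~\ref{lem:code} with $|T|=\lfloor\bar d/\rho\rfloor$. Put
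\[
R=q\sqrt N,\qquad\delta_*=\min\Big\{\frac14,\frac1{8\gamma R}\Big\},\qquad\Delta=\frac{\delta_*}{480q^5}.
\]
The margin in the lemma may be much smaller than $\gamma$. We therefore place a scaled version of the construction at the corner of the hinge loss.

\smallskip\noindent\emph{Tasks and kernels.}
Add a point $*$ of mass $1/2$ to $X$, halve $\mu$, and set $f_b(*)=0$. In the task $P_{t,\beta}$, the label of $*$ is $1$ with probability $2/3$. The label of $x\in X$ is $1$ if $y_{t,\beta}(x)=1$, and is a fair coin otherwise.

Split $f_b=(f_{b,0},f_b')$ and $\omega=(\omega_0,\omega')$ at the distinguished coordinate. For $0\le\delta\le\delta_*$, let $K_{b,\delta}$ have the feature map
\[
\phi(x)=\sqrt2\,\gamma\,\big(1+\delta f_{b,0}(x),\ \delta Rf_b'(x)\big).
\]
Its squared norm is at most $8\gamma^2+32\gamma^2\delta^2R^2\le1$. Write a weight vector as $w=(\omega_0,\omega'/R)/\sqrt2$. Its predictor $h$ satisfies
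\[
u(x):=h(x)/\gamma=\omega_0+\delta\langle\omega,f_b(x)\rangle .
\]
At every point the conditional hinge risk is minimized by $u=1$. Its excess over the minimum equals $(1-u)_+$ at a point with a sure label and $\frac12(|u|-1)_+$ at a point with a fair coin. At $*$ it is at least $\frac13|u-1|$. Let $L^*_{t,\beta}$ be the risk of $u\equiv1$ on $P_{t,\beta}$.

If $b_t=\beta$, the vector from Lemma~\ref{lem:code}(a) has $\|w\|\le1$. It gives $u(*)=1$, $u\ge1$ at sure labels and $u\in[-3/4,1]$ at fair coins. Hence $L_{P_{t,\beta}}(K_{b,\delta})=L^*_{t,\beta}$.

If $b_t\ne\beta$, put $G_t(b,\delta)=L_{P_{t,\beta}}(K_{b,\delta})-L^*_{t,\beta}$ and $y=y_{t,\beta}$. The excess risk of any $\omega$ is at least
\begin{align*}
\tfrac16|\omega_0-1|+\tfrac1{12}\E_\mu\big(-y(u-1)\big)_+
&\ge\tfrac1{12}\Big(|\omega_0-1|+\delta\,\E_\mu\big(-y\langle\omega,f_b\rangle\big)_+\Big)\\
&\ge\tfrac1{12}\Big(|\omega_0-1|+\frac{\delta\,(\omega_0)_+}{40q^5}\Big)\ \ge\ \frac{\delta}{480q^5},
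\end{align*}
where the second inequality is Lemma~\ref{lem:code}(b). The vector $\omega=(1,0)$ has excess risk at most $2\delta$. Thus
\begin{equation}\label{eq:gap}
\delta/(480q^5)\le G_t(b,\delta)\le2\delta .
\end{equation}

The functions $G_t(b,\cdot)$ are continuous. So for each $b$ there is $\delta_b\in(0,\delta_*]$ at which their average over $t\in T$ is exactly $\Delta$. Put $K_b=K_{b,\delta_b}$ and $G_t(b)=G_t(b,\delta_b)$. By~\eqref{eq:gap}, $0\le G_t(b)\le960q^5\Delta$.

Now take $\rho$ copies. There are $d_0=\rho|T|\in[\bar d/2,\bar d]$ indices $t$. The family has at most $2^{d_0}$ kernels, so its pseudodimension is at most $d$.

\smallskip\noindent\emph{Environments.}
Let $\xi=\sqrt{d_0/n}/(3000q^5)$. The environment $Q_b$ draws $t$ uniformly and returns $P_{t,b_t}$ with probability $(1+\xi)/2$, and $P_{t,-b_t}$ otherwise. Given $t$, a kernel $K_{b'}$ pays the excess $G_t(b')$ with probability $(1-\xi b_tb'_t)/2$. The average of $G_t(b')$ over $t$ is $\Delta$ for every $b'$, so under $Q_b$
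\begin{equation}\label{eq:excess}
L(K_{b'})-L(K_b)=\frac\xi2\Big(\Delta-\frac1{d_0}\sum_tb_tb'_tG_t(b')\Big).
\end{equation}

Let $b$ be uniformly random. Flipping $b_t$ changes the law of the $n$ observed tasks by a divergence of at most $\frac n{d_0}\xi\ln\frac{1+\xi}{1-\xi}\le4n\xi^2/d_0$. The quantity $\E\big|\E[b_t\mid\text{data}]\big|$ is the total variation distance between the laws of the data given $b_t=1$ and given $b_t=-1$. By convexity and Pinsker's inequality it is at most $\xi\sqrt{2n/d_0}$. If the learner outputs $K_{\hat b}$, it follows that
\[
\E\,b_t\hat b_tG_t(\hat b)\le960q^5\Delta\cdot\xi\sqrt{2n/d_0}\le\Delta/2 .
\]
By~\eqref{eq:excess}, for some $b$ the expected excess risk is at least
\[
\frac{\xi\Delta}4\ge\frac1{Cq^{11}}\sqrt{\frac{\bar d}n}\,\min\Big\{1,\frac1{\gamma\sqrt N}\Big\}.
\]
Since $r_{\rm sel}=\sqrt{\bar d/n}\,\min\{1,\gamma^{-1}(\rho/\bar d)^{1/4}\}$, the theorem follows from~\eqref{eq:q}.\qed
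\end{proof}

The proof above uses label noise. The fourth power of the margin, however, appears already for noiseless tasks and the classification error.

\begin{theorem}\label{thm:noiseless}
For every $\eta>0$ there is $c>0$ such that, for all sufficiently small $\gamma$ and all $\rho$, some finite family $\cK$ has the following property. For every selecting learner that observes $n\le\rho\gamma^{-4+\eta}$ tasks, there is a $\rho$-overlapping environment in which one kernel of $\cK$ separates every task with margin $\gamma$, but
\[
\E\,er(\widehat K)\ge(\ln(1/\gamma))^{-c}.
\]
\end{theorem}
\begin{proof}
Fix an integer $A\ge2$ with $2/A<\eta$. Let $q_s$ be the least power of two that is at least $(2s)^A$. Put $N_s=q_s^s$ and $\gamma_s=1/(40q_s^3\sqrt{N_s})$. As $s\to\infty$,
\[
2\ln(1/\gamma_s)\sim\ln N_s\sim As\ln s .
\]
Choose $s$ with $\gamma_{s+1}<\gamma\le\gamma_s$. Then $N=N_s=\gamma^{-2+o(1)}$ and $s=o(\ln(1/\gamma))$. Apply Lemma~\ref{lem:code} with $q=q_s$ and $T$ as large as possible. Since $(2s)^s\le N^{1/A}$, for small $\gamma$ we have $|T|\ge\lfloor N^{2-1/A}/2\rfloor\ge2\gamma^{-4+\eta}$.

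Let $K_b$ have the feature map $f_b/4$, and let $P_{t,\beta}$ have marginal $\mu$ and labels $y_{t,\beta}$. If $b_t=\beta$, then $K_b$ separates this task with margin $\theta/(4q\sqrt N)=\gamma_s\ge\gamma$. Otherwise its error on the task is at least $1/(4q^3)$.

Take $\rho$ copies, and let $Q_b$ be uniform on the tasks $P_{t,b_t}$. For uniformly random $b$, the learner sees at most half of the coordinates of $b$ and has no information about the rest. So the index of its output differs from $b$ in at least a quarter of the coordinates on average. Hence for some $b$ its expected error is at least $1/(16q^3)$. Since $q\le2(2s)^A$, this exceeds $(\ln(1/\gamma))^{-3A}$ for small $\gamma$.\qed
\end{proof}

\noindent\textbf{Discussion:}
\begin{enumerate}
\item The uniform bound in Theorem~\ref{thm:upper} uses only that $\ell$ is nonnegative and $1/\gamma$-Lipschitz with $\ell(0)=1$. Applied to $\min\{1,\ell\}$, it bounds the expectation of $\sup_K\big(er(K)-\frac1n\sum_ier^\gamma_{P_i}(K)\big)$. This is the deviation studied in Theorem~4 of~\cite{PB}. For overlapping tasks, the pseudodimension in that bound can thus be replaced by $\sqrt{\rho d}/\gamma^2$, up to logarithms.
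\item For $n\ge d$ the family in Theorem~\ref{thm:lower} does not depend on $n$. With a common input distribution and a fixed margin, one family thus forces excess risk of order $d^{1/4-\eta}/\sqrt n$ for all $n\ge d$.
\item Passing to the convex hull of the family does not by itself repair ERM. In Theorem~\ref{thm:noiseless} some member of $\cK$ always has zero empirical risk. A rule that returns such a member minimizes the empirical risk over the hull, and the lower bound applies to it.
\end{enumerate}

\section{Lifelong Kernel Averaging}\label{sec:avg}

We now show how to find a good point in the convex hull. Let $\mathcal A$ be any rule that maps a finite list of training samples, possibly empty, to a kernel. Its multi-task risk on $k$ tasks is
\[
R_k(\mathcal A)=\E\,\frac1k\sum_{i=1}^kL_{P_i}\big(\mathcal A(\bz_1,\dots,\bz_k)\big).
\]
This quantity concerns only the tasks on which $\mathcal A$ was trained. Define the \emph{bagged kernel}
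\[
\overline K=2^{-n}\sum_{S\subseteq[n]}\mathcal A\big((\bz_i)_{i\in S}\big).
\]
Its analysis rests on the following inequality.

\begin{lemma}\label{lem:rad}
For any $g_1,\dots,g_n\in L_2(\mu)$, with the supremum taken over all kernels,
\[
\E\sup_K\sum_i\sigma_i\|g_i\|_{K,\mu}\le\Big(\frac\pi2\sum_i\|g_i\|^2_{L_2(\mu)}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\phi_1,\phi_2,\dots$ be the coordinates of a feature map of $K$, and put $U=\sum_j\zeta_j\phi_j$ with independent standard normal $\zeta_j$. This is a random element of $L_2(\mu)$ with $\E\|U\|^2=\int K(x,x)\,d\mu\le1$. The variable $\langle U,g_i\rangle$ is centered normal with standard deviation $\|g_i\|_{K,\mu}$. Hence
\[
\sum_i\sigma_i\|g_i\|_{K,\mu}=\sqrt{\frac\pi2}\,\E_U\sum_i\sigma_i|\langle U,g_i\rangle|\le\sqrt{\frac\pi2}\sup_{\|u\|\le1}\sum_i\sigma_i|\langle u,g_i\rangle| .
\]
The last supremum does not depend on $K$. By (F1) its mean is at most $\E\|\sum_i\sigma_ig_i\|\le(\sum_i\|g_i\|^2)^{1/2}$.\qed
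\end{proof}

\begin{theorem}\label{thm:bag}
Let $\kappa-1$ be binomial with parameters $n$ and $1/2$. For every rule $\mathcal A$ and every $\rho$-overlapping environment,
\[
\E L(\overline K)\le\E R_\kappa(\mathcal A)+\frac1\gamma\sqrt{\frac{2\pi\rho}{n+1}} .
\]
In particular, if $\mathcal A$ is ERM over $\cK$, then
\[
\E L(\overline K)\le\inf_{K\in\cK}L(K)+\sqrt2\,\epsilon_{n+1,m}+\frac1\gamma\sqrt{\frac{2\pi\rho}{n+1}} .
\]
\end{theorem}
\begin{proof}
Draw $n+1$ tasks with their samples, and condition on them. For $\sigma\in\{-1,1\}^{n+1}$, let $K_\sigma$ be the output of $\mathcal A$ on the samples with $\sigma_i=1$. Then $K^{(i)}=\E_\sigma[K_\sigma\mid\sigma_i=-1]$ is the bagged kernel of the $n$ tasks other than the $i$-th.

Write $\ell(u)=\max_{\alpha\in[0,1]}\alpha(1-u/\gamma)$. The minimax theorem gives the dual form
\[
L_{P_i}(K)=\max_\alpha\Big(\E_{P_i}\alpha-\frac1\gamma\|g_{i,\alpha}\|_{K,\mu}\Big),\qquad g_{i,\alpha}(x)=p_i(x)\,\E_{P_i}[\alpha(x,y)y\mid x],
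\]
where $\alpha$ ranges over measurable $[0,1]$-valued functions of $(x,y)$ and $p_i$ is the input density of $P_i$. Let $\alpha_i$ be a maximizer for $K^{(i)}$ and put $g_i=g_{i,\alpha_i}$. This function does not depend on $\sigma$, and $\|g_i\|_{L_2(\mu)}^2\le\rho$.

The quantity $\|g_i\|_{K,\mu}$ is the square root of a linear function of $K$. Jensen's inequality therefore gives the first line below, and the dual form gives the second:
\begin{align*}
L_{P_i}(K^{(i)})&\le\E_{P_i}\alpha_i-\tfrac1\gamma\,\E_\sigma\big[\|g_i\|_{K_\sigma,\mu}\mid\sigma_i=-1\big],\\
\E_\sigma[L_{P_i}(K_\sigma)\mid\sigma_i=1]&\ge\E_{P_i}\alpha_i-\tfrac1\gamma\,\E_\sigma\big[\|g_i\|_{K_\sigma,\mu}\mid\sigma_i=1\big].
\end{align*}
Subtract, sum over $i$ and apply Lemma~\ref{lem:rad}:
\begin{align*}
\sum_{i=1}^{n+1}\Big(L_{P_i}(K^{(i)})-\E_\sigma[L_{P_i}(K_\sigma)\mid\sigma_i=1]\Big)
&\le\frac2\gamma\,\E_\sigma\sum_i\sigma_i\|g_i\|_{K_\sigma,\mu}\\
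&\le\frac{\sqrt{2\pi\rho(n+1)}}\gamma .
\end{align*}

Now divide by $n+1$ and take the expectation over the tasks and samples. Since $K^{(i)}$ is independent of $P_i$, the first terms average to $\E L(\overline K)$. The second terms average to
\[
\frac2{n+1}\sum_{k=1}^{n+1}2^{-(n+1)}\binom{n+1}k\,kR_k(\mathcal A)=\E R_\kappa(\mathcal A).
\]
For ERM, use Lemma~\ref{lem:mt}. Jensen's inequality and $\E[1/\kappa]\le2/(n+1)$ give $\E\,\epsilon_{\kappa,m}\le\sqrt2\,\epsilon_{n+1,m}$.\qed
\end{proof}

Among transfer terms that do not depend on the family, this one is optimal.

\begin{theorem}\label{thm:all}
For all $n,\rho$ and $\gamma\le1$ there is a finite family $\cK$ with the following property. Every learner that observes $n$ tasks and outputs a kernel $\widehat K$, in $\cK$ or not, has in some $\rho$-overlapping environment
\[
\E L(\widehat K)-\min_{K\in\cK}L(K)\ge\frac1{10}\min\Big\{1,\frac1\gamma\sqrt{\frac\rho n}\Big\}.
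\]
\end{theorem}
\begin{proof}
Let $k=\lceil\max\{\gamma^{-2},4n/\rho\}\rceil$, and let $X$ consist of $\rho$ copies of the cube $\{-1,1\}^{k\times4}$. The task $(r,i,l)$ draws $x$ uniformly from copy $r$ and labels it by $x_{il}$. For $b:[\rho]\times[k]\to[4]$, let $Q_b$ be uniform on the tasks $(r,i,b(r,i))$. Let $K_b$ have the feature map $k^{-1/2}(x_{i,b(r,i)})_{i\le k}$ on copy $r$. Under $Q_b$ we have $L(K_b)\le1-1/(\gamma\sqrt k)$.

For any kernel with feature map $\phi$, put $v_{ril}=\|\E\,x_{il}\phi(x)\|$, where $x$ is uniform on copy $r$. The risk of this kernel on the task $(r,i,l)$ is at least $1-v_{ril}/\gamma$. By Bessel's inequality on each copy, $\sum v_{ril}^2\le\rho$.

Let $b$ be uniformly random, and let $p_{ril}$ be the probability that $b(r,i)=l$ given the observed tasks. Then $\sum p_{ril}^2\le n+\rho k/4\le\rho k/2$. By the Cauchy--Schwarz inequality,
\[
\E L(\widehat K)\ge1-\frac1{\gamma\rho k}\,\E\sum v_{ril}\,p_{ril}\ge1-\frac1{\gamma\sqrt{2k}} .
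\]
So the average excess risk is at least $(1-2^{-1/2})/(\gamma\sqrt k)$. It remains to use $k\le2\max\{\gamma^{-2},4n/\rho\}$.\qed
\end{proof}

\noindent\textbf{Discussion:}
\begin{enumerate}
\item The two approaches can be compared on the same family. Take the family of Theorem~\ref{thm:noiseless} with $\rho=\eta=1$, let $n=\lfloor\gamma^{-3}\rfloor$, and let $m$ be large. Every selecting learner has worst-case error at least an inverse power of $\ln(1/\gamma)$. The bagged kernel has error $O(\sqrt\gamma)$, although it is an average of outputs of a selecting learner.
\item Averaging loses nothing in the margin. The bagged kernel is bounded by $1$, and it is compared with the best member of $\cK$ at the same $\gamma$.
\item With bagging, the pseudodimension appears only in $\epsilon_{n+1,m}$, divided by the total number of examples. A richer family can then be paid for with more examples of the same tasks. By Theorem~\ref{thm:lower}, a selecting learner also needs more tasks.
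\end{enumerate}

\section{Conclusions}\label{sec:conc}

We have determined, up to logarithms and an arbitrarily small power, the rate at which a kernel selected on observed tasks transfers to new tasks with overlapping inputs. We have also shown that in the worst case a simple average of selected kernels needs only about the square root of the number of tasks. The reason for the gap is that a single kernel can store a locally decodable table of the tasks on which it succeeds.

Several questions remain. The error in Theorem~\ref{thm:noiseless} is inverse polylogarithmic in $1/\gamma$, because the decoder makes polylogarithmically many queries. We do not know whether $\gamma^{-4+o(1)}$ tasks are needed at constant error. Theorem~\ref{thm:bag} uses the convexity of the hinge loss, and we do not know an analogue that competes with the best margin error when that error is nonzero. Finally, our hard families are specially constructed, and it would be useful to know whether the gap occurs for families used in practice.

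\appendix
\section{Proof of Lemma~\ref{lem:mt}}\label{app}

Write $\widehat L(K)=\frac1k\sum_iL_{\widehat P_i}(K)$. For every $K\in\cK$ we have $\E\widehat L(\widehat K)\le\E\widehat L(K)\le L(K)$, because the expectation of an infimum is at most the infimum of the expectations. So it suffices to bound the mean of $\frac1k\sum_iL_{P_i}(\widehat K)-\widehat L(\widehat K)$.

This difference is at most the largest gap between the true and the empirical average loss of a tuple $(h_1,\dots,h_k)\in\cF_K^k$, over all $K\in\cK$. Let $K_i$ be the Gram matrix of $K$ on the $i$-th sample, and let $\sigma_1,\dots,\sigma_k$ be independent sign vectors of length $m$. By symmetrization, (F1) and the Cauchy--Schwarz inequality, the mean of the largest gap is at most
\begin{equation}\label{eq:app}
\frac2{\gamma km}\,\E\sup_{K\in\cK}\sum_i\sqrt{\sigma_i^\top K_i\sigma_i}\le\frac2{\gamma km}\Big(k\,\E\sup_{K\in\cK}\sum_i\sigma_i^\top K_i\sigma_i\Big)^{1/2}.
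\end{equation}

Fix the samples. Compare each of the $km^2$ Gram entries with the $2m+1$ multiples of $1/m$ in $[-1,1]$. By Sauer's lemma, $\cK$ produces at most $(4km^3)^d$ patterns of outcomes. Keep one kernel for each pattern. Two kernels with the same pattern differ by at most $1/m$ in every entry, so their sums $\sum_i\sigma_i^\top K_i\sigma_i$ differ by at most $km$.

For a fixed kernel, $u=1/(4m)$ and a standard normal vector $\zeta$,
\[
\E e^{u\sigma_i^\top K_i\sigma_i}=\E e^{\sqrt{2u}\langle K_i^{1/2}\zeta,\sigma_i\rangle}\le\E e^{u\zeta^\top K_i\zeta}\le(1-2u\operatorname{tr}K_i)^{-1/2}\le\sqrt2 .
\]
Bounding the maximum over the kept kernels by a sum of exponentials, we obtain
\begin{align*}
\E\sup_{K\in\cK}\sum_i\sigma_i^\top K_i\sigma_i&\le km+4m\big(d\ln(4km^3)+k\ln\sqrt2\big)\\
&\le3km+4md\ln(4km^3).
\end{align*}
Substituting this into~\eqref{eq:app} gives $\epsilon_{k,m}$.\qed

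\end{document}
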